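# Approximation Schemes for the Canadian Traveller Problem on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Canadian Traveller problem, edge costs are random and each is revealed when the traveller reaches an endpoint of the edge. Karger and Nikolova found an optimal policy in polynomial time for graphs of disjoint paths with identically distributed costs in $\{1,K\}$. We treat all undirected graphs and arbitrary independent, finitely supported costs in $[1,K]$. For every fixed $K$ we give a randomized polynomial-time approximation scheme. The exponent of its running time is $O(\log(1/\varepsilon))$, which is optimal under the randomized Exponential Time Hypothesis. When degrees and supports are bounded, the scheme is deterministic and fully polynomial. The key fact is that, on every graph, an optimal traveller is exponentially unlikely to return to a vertex he left long ago.

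## 1 Introduction

The Canadian Traveller problem of Papadimitriou and Yannakakis [9] asks how to get from a source $S$ to a destination $T$ at least expected cost when road conditions are discovered along the way. Costs do not change once seen, so any past observation may matter later. The natural Markov Decision Process (MDP) therefore has exponentially many states.

Karger and Nikolova [6, 8] overcame this on graphs of disjoint $S$–$T$ paths with independent, identically distributed costs in $\{1,K\}$. There an optimal traveller never turns back after crossing an expensive edge, and a small MDP suffices. They showed that this kind of commitment can fail on series-parallel graphs, and they left approximability on general graphs open.

**Our Results** We remove the restriction on the graph, and we allow each edge its own distribution on $[1,K]$. For fixed $K$ we find a policy within a factor $1+\varepsilon$ of the optimal adaptive policy in time $(|E|/\varepsilon)^{O(\log(1/\varepsilon))}$, up to a polynomial in the input size (Theorem 10). If degrees and supports are bounded, as on a grid with two-valued edges, the algorithm is deterministic and polynomial in the input size and $1/\varepsilon$. Blocked edges are also allowed when they have short reliable detours (Corollary 11).

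The commitment property is replaced by a statement that holds on every graph. Whatever he has seen, an optimal traveller returns to his present vertex after $r$ or more moves with probability at most $Ce^{-r/C}$, where $C$ depends only on $K$ (Corollary 6).

On disjoint paths, the algorithm of [6] is exact and allows $K$ to be part of the input. Ours has neither feature, and in our generality neither is attainable. Exact optimization is NP-hard for $K=5$, and there is no approximation scheme for unbounded $K$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 12). The exponent $\log(1/\varepsilon)$ is also best possible under the randomized Exponential Time Hypothesis (Theorem 13). Our constants are exponential in a power of $K$, so the schemes are of theoretical interest.

**Related Work** Exact algorithms for general graphs take exponential time [10]. In the version with blocked edges, Bnaya, Felner and Shimony [1] solve disjoint paths, Fried et al. [3] prove PSPACE-completeness, and van Ee and Sitters [13] prove NP-hardness on series-parallel graphs. As noted in [3], competitive analysis [14] gives a factor $2k+1$ for that version with $k$ uncertain edges. For costs in $[1,K]$, a path with fewest edges gives a factor $K$. We know of no earlier approximation scheme on general graphs, even for identically distributed two-valued costs.

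Simulating one instance inside another, and using structure to shrink the MDP, are ideas of [6]. Our ordering of the vertices is modelled on Dijkstra's algorithm. The choice of scale in Theorem 5 is the pigeonhole argument of quantitative differentiation, a subject going back to Dorronsoro and Jones; see Tao [12, Section 3]. Lemma 8 adapts sparse sampling [7] and multistage sample averaging [11]. Our reductions use the link with graph search studied in [13], and they steer the traveller by chances of a cheap exit, as do the baiting gadgets of [3].

## 2 Problem formulation and Preliminaries

Let $G=(V,E)$ be a connected undirected graph on $n$ vertices, with parallel edges allowed and $S\ne T$. Fix an integer $K\ge2$. An *instance* $I$ gives the edges independent random costs $X_e$ with finite supports in $[1,K]$. Each cost is drawn once and is seen from either endpoint.

Let $w_I(v)$ be the least expected cost of reaching $T$ from $v$, before anything has been seen. It is attained by a deterministic policy, and private randomness does not lower it. If $\operatorname{dist}$ counts edges, then
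$$\operatorname{dist}(v,T)\le w_I(v)\le K\operatorname{dist}(v,T).$$
Conditioning on observed costs gives another instance, in which those costs are constants.

An edge is *inside* a vertex set $A$ if both its ends are in $A$. The instance $I[A]$ keeps the distributions of the edges inside $A$ and gives every other edge cost $K$. If an instance $J$ agrees with $I$ inside $A$, then
$$w_J(u)\le K\operatorname{dist}(u,v)+w_{I[A]}(v).\tag{1}$$
Indeed, the traveller can walk to $v$ along a fixed path and run a policy for $I[A]$, disregarding any extra information.

For algorithms, the distributions are listed with rational entries, and $|I|$ is the input size. Drawing a sample of an edge cost is an elementary operation. Running times include preprocessing and all decisions of a trip, and expected costs include the algorithm's random choices. The notation $O_K$ hides constants depending only on $K$.

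We use the Azuma–Hoeffding inequality: a martingale with $k$ increments, each at most $g$ in absolute value, rises by $a>0$ or more with probability at most $\exp(-a^2/(2kg^2))$.

## 3 Properties of General Graphs

We assign each vertex a level, and prove that knowledge about higher levels is worth only a constant.

### 3.1 Levels

Given $I$, order the vertices as follows. Put $x_0=T$ and $\ell(T)=0$. Having chosen $A=\{x_0,\dots,x_{j-1}\}$, let $x_j$ minimize $w_{I[A]}$ over $V\setminus A$, breaking ties by a fixed rule. Its *level* is
$$\ell(x_j)=\max\{\ell(x_{j-1}),\,w_{I[A]}(x_j)\}.$$
Let $P(x)$ be the set of vertices preceding $x$. Levels are used only in the analysis.

**Lemma 1.** *The levels have the following properties.*

1. $w_{I[P(x)]}(x)\le\ell(x)\le Kn$.
2. *If $\lambda>0$ and $A=\{v:\ell(v)<\lambda\}$, then $w_{I[A]}(z)\ge\lambda$ for every $z\notin A$.*
3. *Levels of adjacent vertices differ by at most $K$.*

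*Proof.* Part 1 is immediate. In part 2, $A$ is a prefix of the order. The next vertex $x$ has $\ell(x)\ge\lambda$ while all earlier levels are below $\lambda$, so $w_{I[A]}(x)\ge\lambda$. This vertex minimizes $w_{I[A]}$ outside $A$.

For part 3, let $x,y$ be adjacent with $\ell(x)<\ell(y)$, and put $A=\{v:\ell(v)<\ell(y)\}\supseteq P(x)$. Parts 1 and 2 and inequality (1) give $\ell(y)\le w_{I[A]}(y)\le K+\ell(x)$. □

A *fresh start* is a triple $(I,x,J)$ in which $J$ agrees with $I$ inside $P(x)$, and the edges at $x$ have constant costs in $J$. The order and the levels are those of $I$. Its *advantage* is $\ell(x)-w_J(x)$, which lies in $[0,Kn]$ by (1). Let $D$ be the supremum of the advantage over all fresh starts with the given $G$, $T$ and $K$. Note that $I$ also varies in this supremum.

Conditioning $I$ on the edges at $x$ gives a fresh start. Averaging over their costs, we get
$$w_I(x)\le\ell(x)\le w_I(x)+D.\tag{2}$$

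The *run* of a fresh start is the trip of any fixed optimal deterministic policy for $J$ from $x$. Let $u_t$ be its position after $t$ moves and $\tau$ its arrival time. Let $\mathcal F_t$ consist of the observations at $u_0,\dots,u_t$, and let $J_t$ be $J$ conditioned on them. For $t\le\tau$ we use the following notation.

- $c_t$ is the cost paid so far, $W_t=w_{J_t}(u_t)$, and $\ell_t=\ell(u_t)$.
- The *record* is the visited vertex that comes first in the order.
- $m_t$ is the level of the record, and $a_t$ is the number of moves since the record was first reached.

For $t>\tau$ we set $W_t=\ell_t=m_t=\tau-t$, $a_t=0$ and $c_t=c_\tau+t-\tau$.

With this convention, the increments of $c_t$ always lie in $[1,K]$. Both $\ell_t$ and the nonincreasing sequence $m_t$ change by at most $K$ per move, and $\ell_t\le m_t+Ka_t$. By optimality, $W_t+c_t$ is a martingale.

Suppose a trip from a fresh start begins outside a prefix of the order and first enters it at $y$. No edge inside $P(y)$ has been seen, so the traveller again has a fresh start. His optimal remaining cost is thus at least $\ell(y)-D$. We call this the *entry bound*.

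**Lemma 2.** *For every run and all $s\le t$,*
$$m_t-D-K\le W_t\le m_t+Ka_t,\tag{3}$$
$$|W_t-W_s|\le K(t-s)+D+K.\tag{4}$$

*Proof.* For (3) we may assume $t<\tau$. Let $y$ be the record. Since $J_t$ agrees with $I$ inside $P(y)$, the upper bound follows from (1). The traveller must still enter $P(y)$. He does so from a vertex of level at least $m_t$, hence at a vertex of level at least $m_t-K$. The entry bound gives the lower bound.

For (4) we may assume $s<\tau$. The rest of the run is a run of the fresh start $(J_s,u_s,J_s)$. In the levels of $J_s$, the vertex $u_s$ has level between $W_s$ and $W_s+D$. Apply (3) to this new run after $t-s$ moves. □

### 3.2 The optimal traveller descends

**Lemma 3.** *Let $B\ge D+K$ be an integer and $\alpha=1152K^3$. For every run and all $s\le t$, with $r=t-s$, each of the events*
$$W_t\ge W_s-r/2\qquad\text{and}\qquad \ell_t\ge m_s-r/8$$
*has probability at most $\alpha e^{-r/(\alpha B)}$.*

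*Proof.* Put $\kappa=144K^2$, so that $\alpha=8K\kappa$. By (4), the martingale $W+c$ changes by at most $3KB$ over any $B$ or fewer moves. The first event forces it to rise by at least $r/2$. For $r\ge B$, split $[s,t]$ into at most $2r/B$ pieces of length at most $B$. Azuma–Hoeffding gives
$$\Pr[W_t\ge W_s-r/2]\le e^{-r/(\kappa B)}\qquad(r\ge B).\tag{5}$$

Next we bound $a_t$. Suppose $\lfloor a_t/B\rfloor=i\ge4K$, and let $t'=t-iB$. Then $m_{t'}=m_t$ and $a_{t'}<B$. By (3),
$$W_{t'}\le m_t+KB\le W_t+2KB\le W_t+iB/2.$$
So (5) gives, for all integers $j\ge4K$,
$$\Pr[a_t\ge jB]\le\sum_{i\ge j}e^{-i/\kappa}\le(\kappa+1)e^{-j/\kappa}.\tag{6}$$

The claimed bound exceeds $1$ when $r<32K^2B$, so assume $r\ge32K^2B$. The first claim follows from (5). Taking $j=\lfloor r/(8KB)\rfloor$ in (6), each of $a_s,a_t$ exceeds $r/(8K)$ with probability at most $2\kappa e^{-r/(\alpha B)}$. If neither does and $\ell_t\ge m_s-r/8$, then (3) gives
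$$W_s-W_t\le(m_s+Ka_s)-(\ell_t-Ka_t-B)\le 3r/8+B\le r/2.$$
Hence the second event has probability at most $(4\kappa+1)e^{-r/(\alpha B)}$. □

### 3.3 The advantage is bounded

So far $D$ could grow with the graph. We bound it by letting an uninformed traveller imitate the run.

Let $b(s,t)$ count the moves between times $s$ and $t$ that have an end at level $m_s$ or higher. Formally, it counts the $i\in[s,t)$ with $\max(\ell_i,\ell_{i+1})\ge m_s$. Define
$$p(s,t)=K\big(b(s,t)+a_t\big)\,\mathbf 1[m_t<m_s],$$
$$Y(s,t)=(m_s-m_t)-(c_t-c_s)-p(s,t).$$
Note that $0\le p(s,t)\le2K(t-s)$.

**Lemma 4.** *[Imitation] For every run and all $s<t$, we have $\mathbf E[Y(s,t)\mid\mathcal F_s]\le0$. Moreover, the advantage of the fresh start is at most $K\,\mathbf E\,b(0,\infty)$.*

*Proof.* If $s\ge\tau$ or $m_t=m_s$, then $Y(s,t)\le0$. So condition on $\mathcal F_s$ with $s<\tau$, and let $A=\{v:\ell(v)<m_s\}$. Let $\sigma\ge s$ be the first time with $u_{\sigma+1}\in A$. This is a stopping time because the policy is deterministic, and $m_t<m_s$ exactly when $\sigma<t$. Condition further on $\mathcal F_\sigma$ with $\sigma<t$. The edges inside $A$ are unseen and are distributed as in $I$.

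Place a second traveller at $u_\sigma$ in $I[A]$. He privately draws fictitious costs from $J_\sigma$ for the edges not inside $A$. He follows the policy of the run, using these together with the true costs inside $A$. His walk has the law of the run, and he pays at most $K$ extra for each move not inside $A$.

At time $t$ he stops imitating. If he has not arrived, the record $y$ lies in $A$, and he has seen no edge inside $P(y)\subseteq A$. By (1) he can finish at expected cost at most $Ka_t+m_t$. If he has arrived, then $c_t+m_t=c_\tau$ and $a_t=0$. Lemma 1(2) therefore gives
$$m_s\le w_{I[A]}(u_\sigma)\le\mathbf E\big[c_t-c_\sigma+Kb(s,t)+Ka_t+m_t\mid\mathcal F_\sigma\big].$$
Since $c_\sigma\ge c_s$, the first claim follows.

For the second claim assume $x\ne T$, take $s=0$, and imitate the whole run from $x$. This gives $\ell(x)\le w_{I[A]}(x)\le w_J(x)+K\,\mathbf E\,b(0,\infty)$. □

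By Lemma 3, visits to the starting level die out after $O_K(D+1)$ moves. We now show that, when the advantage is nearly maximal, only a small fraction of those moves are such visits. This bounds $D$ by about half of itself plus a constant.

**Theorem 5.** *On every graph, $D\le2^{K^{O(1)}}$.*

*Proof.* Assume $D>1$, and take the run of a fresh start with advantage at least $D-1$. Set
$$B=\lceil D+K\rceil,\qquad\beta=\lceil\alpha\ln(16K\alpha^2)\rceil,\qquad R=3304K^4\beta.$$
Let $N$ be the least multiple of $R^{R^2}$ that is at least $\beta B$.

The *gain* of a time interval is the drop in $m$ minus the cost paid. We have $m_0\ge W_0+D-1$, $m_N\le W_N+D+K$, and $\mathbf E[W_N+c_N]=W_0$. Hence
$$\mathbf E\big[\text{gain of }[0,N]\big]\ge-K-1.\tag{7}$$

*Choosing a scale.* For $q$ dividing $N$, cut $[0,N]$ into intervals of length $q$. The *slope* of an interval is the drop in $m$ divided by $q$, and lies in $[0,K]$. Let $e(q)$ be the expected average of the squared slopes. Since $0\le e(q)\le K^2$, some $q\in\{1,R,\dots,R^{R^2-1}\}$ has
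$$e(q)-e(Rq)\le K^2/R^2.$$
Fix this $q$, and group the intervals into *blocks* of $R$ consecutive ones. Then $e(q)-e(Rq)$ is the expected average, over blocks, of the variance of the $R$ slopes in a block.

Call a block *regular* if its slopes differ pairwise by at most $1/4$. In an irregular block some slope is more than $1/8$ from the mean, so the variance exceeds $1/(64R)$. The expected fraction of irregular blocks is thus at most $64K^2/R$.

*The gain of a block.* Call a block $[s,s+Rq]$ *fast* if its first slope is at least $1/2$. This is determined by $\mathcal F_{s+q}$. Call it *good* if it is fast and regular.

In a good block every slope is at least $1/4$, so $m$ drops in every interval. Hence $a_t\le2q$ for $s+q\le t\le s+Rq$. For times $t\ge s+q+9Kq$ in the block,
$$\ell_t\le m_t+2Kq\le m_{s+q}-9Kq/4+2Kq<m_{s+q}.\tag{8}$$
Thus $b(s+q,s+Rq)\le9Kq$ and $p(s+q,s+Rq)\le11K^2q$.

We claim that the gain of any block is at most
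$$\mathbf 1[\text{fast}]\,Y(s+q,s+Rq)+12K^2q+3KRq\,\mathbf 1[\text{irregular}]-\tfrac14Rq\,\mathbf 1[\text{not good}].\tag{9}$$
A fast block gains at most $Kq+Y(s+q,s+Rq)+p(s+q,s+Rq)$. The last term is at most $11K^2q$ if the block is regular and at most $2KRq$ otherwise. A regular block that is not fast has all slopes at most $3/4$, so it gains at most $-Rq/4$. Any remaining block gains at most $KRq$. This proves (9).

*Counting visits to the starting level.* Let $Z$ be the total length of the blocks that are not good. The first term of (9) has nonpositive expectation by Lemma 4. Summing over the blocks and using (7),
$$\mathbf E Z\le4(K+1)+(48K^2+768K^3)N/R.$$
By (8), each good block contributes at most $10Kq$ to $b(0,N)$. Therefore
$$\mathbf E\,b(0,N)\le\mathbf EZ+10KN/R\le8K+826K^3N/R.$$
For the later moves, Lemma 3 gives
$$\mathbf E[b(0,\infty)-b(0,N)]\le2\sum_{t\ge N}\alpha e^{-t/(\alpha B)}\le4\alpha^2Be^{-\beta/\alpha}\le\frac B{4K}.$$
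Now use Lemma 4 and $N\le\beta B+R^{R^2}$:
$$D-1\le8K^2+\frac N{4\beta}+\frac B4\le8K^2+\frac B2+R^{R^2}.$$
Since $B\le D+K+1$, we obtain $D\le2R^{R^2}+16K^2+K+3$. □

From now on, $B=2^{K^{O(1)}}$ is a fixed integer with $B\ge D+K$ on every graph.

**Corollary 6.** *Given any history of an optimal traveller, the probability that he returns to his present vertex after $r$ or more further moves is at most $2\alpha^2Be^{-r/(\alpha B)}$.*

*Proof.* Apply Lemma 3 to the fresh start $(J_s,u_s,J_s)$. A return after $t$ moves means $\ell_t=m_0$ in that run. Sum over $t\ge r$. □

## 4 Near-optimal policy on general graphs

We first treat trips of expected cost at most a given integer $H\ge2$, and then cut a long trip into such pieces. Write $w=w_I$. Let $\Delta$ bound the degrees of the vertices other than $T$, and let $d\ge2$ bound the support sizes.

### 4.1 An MDP with short memory

A traveller who forgets must not mistake an old edge for an unseen one. We prevent this with a rough estimate $\varphi:V\to\mathbb Q$ of $w$. Put
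$$L=\lceil C\log H\rceil,\qquad N=2H+2B+L,$$
where $C$ is a sufficiently large constant depending on $K$. For a walk $u_0,u_1,\dots$, let
$$\theta_t=\min\{\varphi(u_i):0\le i\le t-L\},$$
with $\theta_t=\infty$ for $t<L$. An edge is *trusted* at time $t$ if both its ends have $\varphi<\theta_t$.

A move from $u_t$ is *charged* its true cost if its edge is trusted at time $t$, and $K$ otherwise. A traveller who has not arrived after $N$ moves is charged $K\operatorname{dist}(u_N,T)$ and finishes along a path with fewest edges. The total charge is never less than the true cost.

The *state* consists of $t$, $\theta_t$, the last $L$ positions, and the costs of the trusted edges at those positions. This defines an MDP. Indeed, trust is never regained, and no end of a trusted edge was visited at time $t-L$ or earlier. So a trusted edge at the next position either has its cost stored in the present state or has never been seen. Thus, given the entire history, the charge of a move and the law of the next state depend only on the state and the move.

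Let $\hat w(x)$ be the value of this MDP from $x$. By the last remark, it is the least expected charge even among policies with unlimited memory.

**Lemma 7.** *Suppose $|\varphi-\min(w,\lambda)|\le1$ at every vertex. Then $\hat w\ge w$ everywhere, and $\hat w(x)\le w(x)+1/(2H)$ whenever $w(x)\le\min(\lambda+1,H)$.*

*Proof.* The first claim holds because charges dominate costs. For the second, follow an optimal policy for $I$ from $x$. Given its first observation, this is the run of a fresh start.

Let $L\le t<\tau$ and $s=t-L$. By (2), $w(u_i)\ge m_s-D$ for all $i\le s$, and $\lambda\ge w(x)-1\ge m_s-D-1$. Hence $\theta_t\ge m_s-D-2$. Both ends of the move from $u_t$ have $\varphi\le\ell_t+K+1$. So if its edge is not trusted, then
$$\ell_t\ge m_s-B-3\ge m_s-L/8.$$
By Lemma 3 this has probability at most $\alpha e^{-L/(\alpha B)}$.

Also $W_0\le\ell(x)\le H+B$, so $\tau>N$ implies $W_N>0\ge W_0-N/2$. This too has probability at most $\alpha e^{-L/(\alpha B)}$, and the final charge is at most $K(N+H)$. The expected charge therefore exceeds $w(x)$ by at most $3KN\alpha e^{-L/(\alpha B)}$. For large $C$ this is at most $1/(2H)$. □

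When degrees are large, even $L$ positions reveal too many costs to enumerate, so we sample.

**Lemma 8.** *Let $0<\gamma<1$. In time $|I|^{O(1)}(|E|H/\gamma)^{O_K(\log H)}$ we can estimate all values $\hat w(x)$ within $1/2$, with failure probability at most $\gamma$. In the same time we can execute a policy from any $x$ with expected charge at most $\hat w(x)+1/(2H)$. Alternatively, the MDP can be solved exactly in deterministic time $|I|^{O(1)}H^{O_K(\Delta\log d)}$.*

*Proof.* There are $O(Nn^2(\Delta d^\Delta)^L)$ nonterminal states, so backward induction gives the deterministic claim.

For the other claims, generate the MDP from independent copies $\omega_0,\omega_1,\dots$ of the whole cost vector. A trusted edge first seen at time $i$ reads its cost from $\omega_i$. This $i$ is the first appearance of an end of the edge among the last $L$ positions. Hence the state at time $t$ is determined by $\theta_t$, those positions, and the last $L$ vectors $\omega_i$.

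To choose a move at time $t_0$, let $\Omega_i$ for $i\le t_0$ consist of one vector consistent with the observations. For $t_0<i\le N$, let $\Omega_i$ be a list of $M$ new independent samples. Form a table with an entry for each time $t\ge t_0$, threshold, sequence of last positions, and choice of the last vectors from their lists. It has $N(nM)^{O(L)}$ entries. Fill it by backward induction, replacing the expectation over $\omega_{t+1}$ by the average over $\Omega_{t+1}$.

Fix an entry at time $t$ and a move. The exact value of the next state lies in $[0,Kn]$, and $\Omega_{t+1}$ is independent of the entry. By Hoeffding's inequality, its average over $\Omega_{t+1}$ is within $\eta$ of its expectation except with probability $2e^{-2M\eta^2/(Kn)^2}$. Take
$$\eta=\frac1{8HN^2},\qquad\gamma'=\frac\gamma{4HNK(n+1)}.$$
For some $M$ polynomial in $|E|H/\gamma$, a union bound shows that all these estimates hold except with probability $\gamma'$. By backward induction, the value of each move is then computed within $N\eta$.

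Taking the apparently best move loses at most $2N\eta+\gamma'K(n+1)$ in expectation. Over $N$ moves the loss is at most $1/(2H)$. To estimate $\hat w(x)$, sample $\Omega_0$ as well and average over it. The error is at most $(N+1)\eta\le1/2$, and we take a union bound over $x$. □

### 4.2 Short trips

We obtain $\varphi$ by raising $\lambda$ one unit at a time.

**Lemma 9.** *Within the randomized time bound of Lemma 8, and with failure probability at most $\gamma$, we can estimate $\min(w,H)$ within $1$ at every vertex, and obtain a policy of expected cost at most $w(x)+1/H$ from every $x$ with $w(x)\le H$. The same can be done without failure within the deterministic bound.*

*Proof.* Start with $\varphi_0=0$. Suppose $|\varphi_\lambda-\min(w,\lambda)|\le1$ for an integer $\lambda<H$. Build the MDP with $\varphi_\lambda$, estimate its values within $1/2$ by $\tilde w$, and put $\varphi_{\lambda+1}=\min(\tilde w,\lambda+1)$.

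If $w(x)\le\lambda+1$, Lemma 7 gives $|\tilde w(x)-w(x)|\le1$. Otherwise $\tilde w(x)\ge w(x)-1/2>\lambda$. In both cases $\varphi_{\lambda+1}(x)$ is within $1$ of $\min(w(x),\lambda+1)$.

Allow each round failure probability $\gamma/H$. Output $\varphi_H$ and the policy of Lemma 8 for the MDP built with $\varphi_H$. Lemmas 7 and 8 bound its cost. □

Lemma 9 also applies to reaching a set of vertices containing $T$, since the set can be contracted into $T$. This does not change the other degrees.

### 4.3 Trips of arbitrary length

**Theorem 10.** *Fix $K$. Given any instance $I$ with costs in $[1,K]$ and any $0<\varepsilon\le1/2$, a randomized algorithm guides the traveller from $S$ to $T$ at expected cost at most $(1+\varepsilon)w_I(S)$, in time*
$$|I|^{O(1)}(|E|/\varepsilon)^{O_K(\log(1/\varepsilon))}.$$
*A deterministic algorithm achieves the same guarantee in time $|I|^{O(1)}(1/\varepsilon)^{O_K(\Delta\log d)}$.*

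*Proof.* Put $h=\lceil(8B+14)/\varepsilon\rceil$ and $H=2h$. Assume for now that all calls to Lemma 9 succeed.

*Building layers.* We construct sets $\{T\}=A_0\subseteq A_1\subseteq\cdots$. Let $f_j(x,A)$ be the optimal expected cost of reaching $A_{j-1}$ from $x$ in the instance $I[A\setminus\{x\}]$.

To find $A_j$, start with $A=V$. For each $x\in A\setminus A_{j-1}$, estimate $\min(f_j(x,A),H)$ within $1$. If some estimate exceeds $h+B+1$, delete one such $x$ from $A$ and repeat. Otherwise set $A_j=A$. Since $H>h+B+2$,
$$f_j(x,A_j)\le h+B+2\qquad\text{for all }x\in A_j\setminus A_{j-1}.\tag{10}$$

Let $\Lambda_j=\{v:\ell(v)\le jh\}$. We show by induction that $\Lambda_j\subseteq A_j$, which is clear for $j=0$. Suppose the current $A$ still contains $\Lambda_j$, and let $x\in\Lambda_j\setminus A_{j-1}$. The run of the fresh start $(I,x,I[P(x)])$ has expected cost at most $jh$. By the entry bound, at least $(j-1)h-B$ remains when it enters $\Lambda_{j-1}\subseteq A_{j-1}$. As $P(x)\subseteq A\setminus\{x\}$, it follows that $f_j(x,A)\le h+B$. So $x$ is not deleted.

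In particular $A_j=V$ for $j=\lceil Kn/h\rceil$, and we stop there.

*Travelling.* Let $k$ be the largest index with $S\notin A_k$. The first leg goes from $S$ to $A_k$ in $I$, using Lemma 9. By (10), the optimal cost of this leg is at most $H$. It is also at most $w(S)-k(h-B)$. This is clear for $k=0$. For $k\ge1$, the entry bound says that an optimal traveller from $S$ still has at least $kh-B$ to pay on entering $\Lambda_k\subseteq A_k$. In particular,
$$k\le w(S)/(h-B)\le2w(S)/h.$$

After any leg, let $x\neq T$ be the position and $j$ the least index with $x\in A_j$. No other vertex of $A_j$ has been visited, so the edges inside $A_j\setminus\{x\}$ are unseen. The next leg runs the policy of Lemma 9 for reaching $A_{j-1}$ in $I[A_j\setminus\{x\}]$, treating all other edges as if they cost $K$. By (10), its conditional expected cost is at most $h+B+3$.

There are at most $k$ such legs. Using $w(S)\ge1$, the total expected cost is at most
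$$w(S)+\frac1H+k(2B+3)\le\Big(1+\frac{4B+7}h\Big)w(S)\le(1+\varepsilon/2)\,w(S).$$

*Failures and time.* Set the last layer to $V$ in any case. Every leg lowers the layer index and makes at most $N+n$ moves. So the cost of a trip is always polynomial in $n/\varepsilon$, as is the number of calls to Lemma 9. With $\gamma$ a small enough inverse polynomial in $n/\varepsilon$, failures add at most $\varepsilon/2$ to the expected cost. Both running times follow from $H=O_K(1/\varepsilon)$. □

**Corollary 11.** *Theorem 10 also holds for costs in $[1,\infty]$, provided the ends of every edge are joined by a fixed path whose cost is at most $K$ in every realization.*

*Proof.* Replace $X_e$ by $\min(X_e,K)$, which does not raise the optimum. Whenever the resulting policy crosses an edge with $X_e>K$, take the detour and disregard what is seen on the way. This does not raise the cost. □

## 5 Limits to improvement

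The next two theorems are proved in the Appendix. Their instances have at most two values per edge, and the distributions differ between edges.

**Theorem 12.** *Finding an optimal policy is NP-hard for $K=5$ and $\Delta=4$. If $K$ is part of the input, there is no randomized polynomial-time approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The randomized Exponential Time Hypothesis implies that 3-colourability of $\nu$-vertex graphs has no bounded-error algorithm with running time $2^{o(\nu)}$ [5].

**Theorem 13.** *Under this hypothesis, no randomized algorithm achieves the guarantee of Theorem 10 for $K=15$ in time $(|I|/\varepsilon)^{o(\log(1/\varepsilon))}$.*

## 6 Conclusion

When edge costs lie within a fixed ratio of one another, old observations are rarely useful, and this gives an approximation scheme on every undirected graph. Two questions remain. Our bound on the advantage is exponential in a power of $K$, and we do not know whether a polynomial bound holds. The proof also needs positive costs, so the case of $(0,1)$ edges on general graphs is open.

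## Appendix

*Proof of Theorem 12.* Take a connected graph $\Gamma$ on $\nu$ vertices with constant edge costs. Join each vertex to a new vertex $T$ by an edge that costs $1$ with probability $p$ and $K$ otherwise.

It never hurts to take a cheap edge to $T$ as soon as it is seen. After this change, a deterministic policy is described by its walk in $\Gamma$ when all edges to $T$ are expensive. Suppose the walk visits $k$ distinct vertices, $k_t$ of them before move $t$, and that move $t$ costs $g_t$. The expected cost is
$$1+\sum_t(1-p)^{k_t}g_t+(K-1)(1-p)^k.\tag{11}$$

First let $\Gamma$ have unit costs and maximum degree $3$, and take $p=1/2$ and $K=5$. Then (11) is at least $2+2^{1-k}$, with equality exactly when no vertex is repeated. So an optimal policy traces a Hamiltonian path from $S$ whenever one exists. Finding such a path is NP-hard [4].

Next let $\Gamma$ be complete with costs $1$ and $2$. Approximating its shortest tour within any constant below $741/740$ is NP-hard [2]. Fix a small $\eta$ with $1/\eta$ an integer, and put $p=\eta/\nu$ and $K=1+2\nu/\eta$.

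Since $(K-1)p=2$, any walk can be extended to visit all vertices without increasing (11). For such a spanning walk of cost $g$, the sum in (11) lies between $(1-\eta)g$ and $g$, and the other terms are fixed. The optimum is at most $K\le3\nu/\eta$. Hence a $(1+\eta^2)$-approximate policy yields a spanning walk with
$$(1-\eta)\,\mathbf E g\le g^*+3\eta\nu,$$
where $g^*\ge\nu-1$ is the least cost of a spanning walk from $S$. Shortcutting and closing the walk adds at most $2$. For small $\eta$ and large $\nu$, Markov's inequality applied to $g-g^*$ gives a tour within a factor $1.001$ of the shortest with probability at least $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

*Proof of Theorem 13.* Take a graph to be 3-coloured, padded to $\nu=k^2$ vertices, and split it into $k$ parts of size $k$. Let $V_i$ be the set of proper 3-colourings of part $i$. We may assume it is nonempty, so $|V_i|\ge3$. Two partial colourings from different parts *conflict* if together they give both ends of some edge the same colour. The graph is 3-colourable exactly when one element can be chosen from each $V_i$ without conflict.

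*The instance.* Its vertices are $T$, *stations* $S=s_0,s_1,\dots,s_{k+1}$, the elements of the sets $V_i$, and a vertex $z_{uv}$ for each conflicting pair. Its edges are as follows.

| Edge | Cost |
|---|---|
| $s_{i-1}v$ and $vs_i$, for $v\in V_i$ | $1$ |
| $z_{uv}u$ and $z_{uv}v$ | $1$ |
| $s_ks_{k+1}$ | $2$ |
| $s_iT$ | $1$ or $15$, equally likely |
| $vT$, for $v\in V_i$ | $1$ with probability $\delta$, otherwise $10$ |
| $s_{k+1}z_{uv}$ | $1$ with probability $\delta$, otherwise $15$ |

Call the edges in the last two rows *rare*. Let $\rho$ be their number, and put $\delta=1/(100\rho)$.

The *base value* of a state or a move is its optimal cost when all unseen rare edges are fixed at their high values. Base values of states are at most $15$. True values lie between $0.99$ times the base value and the base value. So a move whose base value exceeds that of another move by at least $1$ is not optimal.

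*Up to the last station.* Suppose no random edge has been seen to be cheap. From a station, it costs at least $2$ to reach a new station, and at least $11$ to reach $T$ without doing so. By induction on $r$, the base value at a station with $r$ stations unvisited is at least $5+6\cdot2^{-r}$.

Let the traveller be at $s_i$ with $i\le k$, having visited exactly the stations $s_0,\dots,s_i$, and put $r=k+1-i$. Visiting the rest in order, and leaving $s_{k+1}$ at cost $13$ if necessary, has base cost $5+8\cdot2^{-r}$. After any first move off such a route, reaching a new station costs at least $4$ in all. That move has base value at least
$$\min(11,\;7+6\cdot2^{-r})\ge(5+8\cdot2^{-r})+1.$$
At the following vertex of $V_{i+1}$, when $i<k$, the same comparison holds with every value reduced by $1$.

An optimal deterministic policy therefore visits the stations in order, through a fixed choice of vertices $v_i\in V_i$, until it sees a cheap edge to $T$. With probability $2^{-k-2}(1-\delta)^k$ it stands at $s_{k+1}$ having seen none.

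*After the last station.* The base instance is now deterministic with integer costs, so the policy follows a shortest base path. If no edge $s_{k+1}z_{uv}$ is cheap, it goes through $s_k$ and a vertex of $V_k$, at base cost $13$. Otherwise it takes a cheap edge to some $z_{uv}$ and goes through $u$ or $v$, at base cost $12$.

The policy saves $9\delta$ in expectation if the last vertex before $T$ is unvisited. This is impossible exactly when some edge $s_{k+1}z_{uv}$ is cheap and every cheap one has $u,v\in\{v_1,\dots,v_k\}$. That event has probability $0$ for a conflict-free choice. For any other choice it has probability at least $\delta(1-\delta)^{\rho-k}$.

So the optimum equals an easily computed number if the graph is 3-colourable. Otherwise it exceeds that number by at least
$$9\delta^2\,2^{-k-2}(1-\delta)^\rho\ge\delta^22^{-k}.$$

Take $\varepsilon=\delta^22^{-k}/50$. The optimum is at most $15$, so the expected cost of a $(1+\varepsilon)$-approximate policy separates the two cases. If the policy runs in time $t$, each trip costs at most $15t$, and $(t/\varepsilon)^{O(1)}$ simulated trips decide between the cases with bounded error. Since $|I|=2^{O(k)}$ and $\log(1/\varepsilon)=\Theta(k)$, the assumed algorithm would decide 3-colourability in time $2^{o(k^2)}=2^{o(\nu)}$. □
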